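\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\EE}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sfH}{\mathsf{H}}
\newcommand{\sfD}{\mathsf{D}}
\newcommand{\cE}{\mathcal{E}}

\title{Repetition and parity-check codes maximize the list size exponent\\
among transitive binary linear codes of their rates}
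\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\maketitle

\begin{abstract}
Among transitive binary linear codes of rate $1/k$, the repetition code is
shown to have the largest conditional entropy per coordinate on every binary
memoryless symmetric channel. At rate $1-1/k$ the same holds for the single
parity-check code. At these rates, this gives the exact exponent of the list
size that transitivity guarantees for decoding from random errors. At every
other fixed rate, we find the asymptotics of this exponent on the binary
symmetric channel as the noise tends to $0$ and to $1/2$, and show that no
family of codes is the worst at all noise levels.
\end{abstract}

A binary linear code is \emph{transitive} if the permutations of coordinates
that preserve it can move any coordinate to any other. Rao and
Sprumont~\cite{RS22} studied how long a list is needed to decode such a code
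from random errors. Hązła~\cite{Haz22} proved that codes achieving capacity on
the erasure channel (BEC) have optimal list size on sufficiently noisy binary
symmetric channels (BSC). He noted that transitive codes need not satisfy his
assumption, and gave the repetition code as an example. In this paper we show
that no transitive code of the same rate is worse than that example.

All codes below are binary and linear. We represent a binary memoryless
symmetric (BMS) channel $W$ as a mixture of BSCs~\cite{RU08}. On input $x$, it
draws a state $\Theta\in[0,1/2]$ from a fixed distribution, then draws
$Z\sim\mathrm{Ber}(\Theta)$, and outputs $(\Theta,x+Z)$. Let $\phi(k)$ be the
mutual information between a uniform bit and the outputs of $k$ independent
transmissions of that bit, and let
\begin{align*}
\psi(k):=H(Z_1+\cdots+Z_k\mid\Theta_1,\ldots,\Theta_k)\;,
\end{align*}
where the sum is in $\bbF_2$. The capacity of $W$ is $\phi(1)=1-\psi(1)$. We
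extend $\phi$ and $\psi$ to $[1,\infty)$ by linear interpolation.

\begin{theorem}\label{thm:entropy}
Let $C\subseteq\bbF_2^n$ be a transitive linear code of rate $0<R<1$. Let $X$
be uniform over $C$ and let $Y$ be the output of a BMS channel on input $X$.
Then,
\begin{align}
\frac1nH(X|Y)&\le R-R\,\phi\Big(\frac1R\Big)\;,\label{eq:primal}\\
\frac1nH(X|Y)&\le\psi(1)-(1-R)\,\psi\Big(\frac1{1-R}\Big)\;.\label{eq:dual}
\end{align}
\end{theorem}

Split the coordinates into blocks of size $k\ge2$. The words that are constant
on every block form a direct sum of repetition codes, which has rate $1/k$ and
attains equality in~\eqref{eq:primal}. The words of even weight on every block
form a direct sum of single parity-check codes, which has rate $1-1/k$ and
attains equality in~\eqref{eq:dual}. Both codes are transitive. We call these
codes and their rates \emph{elementary}.

We apply Theorem~\ref{thm:entropy} to list decoding. A \emph{family of rate
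$R$} is a sequence of codes with increasing blocklengths $n$ and with rates
converging to $R$.

\begin{definition}[List size exponent of transitive codes]
Let $L(R,W)$ be the infimum of $\gamma\ge0$ such that every family of
transitive linear codes of rate $R$ can be decoded over $W$ with lists of size
at most $2^{\gamma n}$ and vanishing error probability. Let
$\Delta(R,W):=L(R,W)-(R-\phi(1))$. For the BSC$(\eps)$ we write $L(R,\eps)$
and $\Delta(R,\eps)$.
\end{definition}

Above capacity, $R-\phi(1)$ is the optimal exponent considered
in~\cite{RS22,Haz22}, so $\Delta$ measures how far from optimal a transitive
code can be.

\begin{theorem}\label{thm:exact}
For every integer $k\ge2$ and every BMS channel $W$,
\begin{align*}
L(1/k,W)=\frac{1-\phi(k)}k\;,\qquad
L(1-1/k,W)=\psi(1)-\frac{\psi(k)}k\;.
\end{align*}
In particular, for $0<\eps<1/2$ and with $h$ the binary entropy function,
\begin{align*}
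L(1/k,\eps)&=\frac1k\sum_{j=0}^k\binom kj\eps^j(1-\eps)^{k-j}
\log\left(1+\Big(\frac\eps{1-\eps}\Big)^{k-2j}\right)\;,\\
L(1-1/k,\eps)&=h(\eps)-\frac1k\,h\left(\frac{1-(1-2\eps)^k}2\right)\;.
\end{align*}
\end{theorem}

Elementary codes also govern all other rates, at low and at high noise. For
$0<R<1$, let $R_-$ be the largest elementary rate with $R_-\le R$, and let
$R_+$ be the smallest one with $R_+\ge R$. Put
\begin{align*}
d:=\Big\lceil\frac1R\Big\rceil\;,\qquad
d^\perp:=\Big\lceil\frac1{1-R}\Big\rceil\;,\qquad
\beta:=\EE 2\sqrt{\Theta(1-\Theta)}\;,\qquad
\lambda:=\EE(1-2\Theta)^2\;.
\end{align*}
Here $\beta$ is the Bhattacharyya parameter of $W$.

\begin{theorem}\label{thm:all-rates}
For every $0<R<1$ there is a constant $c=c(R)$ such that, for every BMS
channel $W$,
\begin{align*}
0\le L(R,W)-L(R_-,W)\le c\,\beta^{d+1}\;,\qquad
0\le\Delta(R,W)-\Delta(R_+,W)\le c\,\lambda^{d^\perp+1}\;.
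\end{align*}
\end{theorem}

\begin{corollary}\label{cor:bsc}
Fix $0<R<1$. As $\eps\to0$,
\begin{align*}
L(R,\eps)\sim
\begin{cases}
\eps\log\big\lfloor\frac1{1-R}\big\rfloor&\text{if }R\ge1/2\;,\\[2pt]
\frac1d\binom d{d/2}\eps^{d/2}&\text{if $R<1/2$ and $d$ is even}\;,\\[2pt]
\frac1d\binom d{(d+1)/2}\eps^{(d+1)/2}\log\frac1\eps
&\text{if $R<1/2$ and $d$ is odd}\;.
\end{cases}
\end{align*}
As $\eps\to1/2$,
\begin{align*}
\Delta(R,\eps)\sim
\begin{cases}
\frac{\lfloor1/R\rfloor-1}{4\ln2}\,(1-2\eps)^4&\text{if }R\le1/2\;,\\[2pt]
\frac1{2d^\perp\ln2}\,(1-2\eps)^{2d^\perp}&\text{if }R>1/2\;.
\end{cases}
\end{align*}
\end{corollary}

We do not obtain an exact formula for $L(R,W)$ when $R$ is not elementary.
Such a formula could not come from a single family of codes:

\begin{theorem}\label{thm:no-worst}
If $0<R<1$ is not elementary, then no family of transitive linear codes of
rate $R$ satisfies $H(X|Y)/n\to L(R,\eps)$ on the BSC$(\eps)$ for all
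$0<\eps<1/2$.
\end{theorem}

The list size exponent obtained for transitive codes in~\cite{RS22} is linear
in $\eps$ at a fixed rate. By Corollary~\ref{cor:bsc}, this order is correct
exactly when $R\ge1/2$. Kougang-Yombi and Hązła~\cite{KH24} gave further
bounds for transitive codes that perform well on the BEC. Comparisons with the
BEC go back to Samorodnitsky~\cite{Sam16}, see also~\cite{HSS21,Haz22}. A
recent sharp one~\cite{Bha26} says that a linear code has no more conditional
entropy on $W$ than on the BEC$(\beta)$. At rate $1/k$ this route can give
only $L(1/k,\eps)\le\beta^k/k$, which for odd $k$ has the wrong order in
$\eps$.

Some special cases of Theorem~\ref{thm:entropy} can be derived from known
tools. By Edmonds' theorem~\cite{Edm65}, a transitive code of rate $1/k$ has
$k$ disjoint information sets. This handles the BEC at elementary rates and,
together with Mrs.~Gerber's lemma~\cite{WZ73}, the BSC at rates $1-1/k$. The
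Gaussian channel at rates $1/k$ is covered by the concavity of mutual
information in the signal-to-noise ratios~\cite{PP09}. These arguments do not
cover, for instance, the BSC at rate $1/3$, and the Gaussian concavity
property fails for general channels~\cite{KM24}. Our observation is that a
concavity property involving only \emph{two} coordinates holds on every BMS
channel, and that it is enough. We exploit it in the manner of pipage
rounding~\cite{AS04,CCPV11}.

Theorem~\ref{thm:all-rates} rests on a structural result,
Proposition~\ref{prop:structure}. Its proof applies a sharp threshold argument
to erasure patterns, in the spirit of~\cite{KKM17}, using the global
hypercontractivity of Keevash, Lifshitz, Long and Minzer~\cite{KLLM24}.

\section{Preliminaries}

We write $\log$ for the logarithm to base two and $|x|$ for the Hamming
weight. For $S\subseteq[n]$, we identify $\bbF_2^S$ with the space of words
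supported in $S$. The notation $S\sim p$ means that $S$ contains each
coordinate independently with probability $p$.

Fix a BMS channel. For a code $C\subseteq\bbF_2^n$, let $X$ be uniform over
$C$ and let $Y=(\Theta,X+Z)$, where $\Theta$ and $Z$ are now vectors of length
$n$. Put
\begin{align*}
\sfH(C):=H(X|Y)\;,\qquad\sfD(C):=\sfH(C)-\big(\dim C-n\phi(1)\big)\;.
\end{align*}
Expressions like $Z+C$ denote random cosets.

\begin{fact}\label{fac:basic}
Let $B\subseteq C$ be linear codes and let $X$ be uniform over $C$.
\begin{enumerate}
\item $\sfH(C)=n\psi(1)-H(Z+C\mid\Theta)$ and
$\sfD(C)=\dim C^\perp-H(Z+C\mid\Theta)\ge0$.
\item $\sfH(C)=\sfH(B)+H(X+B\mid Y)$. Consequently, $\sfH(B)\le\sfH(C)$ and
$\sfD(B)\ge\sfD(C)$.
\end{enumerate}
\end{fact}

\begin{proof}
Given $(\Theta,Z)$, the word $X+Z$ is uniform over $Z+C$. Hence
$H(X|Y)=H(Z|Y)=H(Z\mid Z+C,\Theta)$, and the first point follows by the chain
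rule. For the second, $H(X\mid X+B,Y)=\sfH(B)$ by the symmetry of the channel,
and $0\le H(X+B\mid Y)\le\dim C-\dim B$.
\end{proof}

The next claim is a standard averaging argument. Sizes of multisets are always
counted with multiplicity.

\begin{claim}\label{cl:transitive}
Let $C$ be a transitive code of dimension $K$ and rate $R>0$, and let $M$ be
the multiset of columns of its generator matrix. For every subspace $U$ of
$V=\bbF_2^K$,
\begin{align*}
|M\cap U|\le\frac{\dim U}R\;,\qquad|M\setminus U|\ge\frac{\dim(V/U)}R\;.
\end{align*}
In particular, the supports of $j$ linearly independent codewords cover at
least $j/R$ coordinates.
\end{claim}

\begin{proof}
Apply a uniformly random automorphism of $C$ to a fixed information set. The
result is an information set that contains each coordinate with probability
$R$. At most $\dim U$ of its columns lie in $U$, so $R|M\cap U|\le\dim U$. The
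second inequality follows since $|M|=K/R$. For the last statement, let $U$ be
the orthogonal complement of the messages that encode to the given codewords.
\end{proof}

\section{Two exchange inequalities}

The first inequality says that a second observation of the same bit is at
least as redundant as an observation of any other bit.

\begin{claim}\label{cl:looks}
Let $A,B$ be bits with an arbitrary joint distribution. Let $Y_A,Y_A',Y_B$ be
the outputs of independent uses of a BMS channel on inputs $A,A,B$. Then,
$I(Y_A;Y_B)\le I(Y_A;Y_A')$.
\end{claim}

\begin{proof}
If $A$ is deterministic, both sides vanish. Otherwise, let
$s:=\Pr[B=1|A=0]$ and $t:=\Pr[B=1|A=1]$. Replacing $B$ with $B+1$ only
relabels $Y_B$, so we can assume $s\le t$. Denote by $W_0,W_1$ the two output
distributions of the channel. For both values of $a$, the distribution of
$Y_B$ given $A=a$ is
\begin{align*}
(t-s)W_a+sW_1+(1-t)W_0\;.
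\end{align*}
Let $\widetilde Y$ be equal to $Y_A'$ with probability $t-s$, to a fresh
sample from $W_1$ with probability $s$, and to a fresh sample from $W_0$
otherwise. Since $Y_A$ and $Y_B$ are independent given $A$, the pairs
$(Y_A,\widetilde Y)$ and $(Y_A,Y_B)$ have the same distribution. The claim
follows by data processing.
\end{proof}

The second inequality concerns adding noise in two directions.

\begin{claim}\label{cl:noise}
Let $V$ be a finite vector space over $\bbF_2$ and $a,b\in V$. Let $T\in V$,
$Z_1\sim\mathrm{Ber}(\eps_1)$ and $Z_2\sim\mathrm{Ber}(\eps_2)$ be
independent, where $\eps_1,\eps_2\le1/2$. Then,
\begin{align*}
H(T+Z_1a+Z_2b)+H(T+Z_2a+Z_1b)\ge
H\big(T+(Z_1+Z_2)a\big)+H\big(T+(Z_1+Z_2)b\big)\;.
\end{align*}
\end{claim}

\begin{proof}
By continuity, we can assume $1-2\eps_i=e^{-2t_i}$ with $0<t_i<\infty$. Let
$t:=t_1+t_2$, let $P$ be the distribution of $T$, and let
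$\tau_vf(x):=f(x+v)$. The operator $e^{u(\tau_v-1)}$ adds $v$ with probability
$(1-e^{-2u})/2$. Therefore, the four entropies in the statement are those of
\begin{align*}
P_u:=e^{u(\tau_a-1)+(t-u)(\tau_b-1)}P
\end{align*}
for $u=t_1,t_2,t,0$, and it suffices to show that $H(P_u)$ is concave on
$[0,t]$.

For $0<u<t$, the support of $P_u$ is a fixed set invariant under adding $a$
and $b$, and $\ddot P_u=(\tau_a-\tau_b)^2P_u=2(1-\tau_{a+b})P_u$. Summing over
this support,
\begin{align*}
\frac{d^2}{du^2}\sum_xP_u(x)\ln P_u(x)
=\sum_x\frac{\dot P_u(x)^2}{P_u(x)}
+\sum_x\big(P_u(x)-P_u(x+a+b)\big)\ln\frac{P_u(x)}{P_u(x+a+b)}\;.
\end{align*}
Every term on the right is nonnegative.
\end{proof}

\section{Proof of Theorem~\ref{thm:entropy}}

We will modify the code one column at a time. This destroys transitivity, so
we work in a larger class, defined by inequalities between integers.

\begin{definition}[Balanced multisets]
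Let $k\ge1$ be an integer. A multiset $M$ in a finite $\bbF_2$-vector space
$V$ is \emph{$k$-balanced} if, for every subspace $U\subseteq V$,
\begin{align}\label{eq:balanced}
|M\cap U|\le(k+1)\dim U\;,\qquad|M\setminus U|\ge k\dim(V/U)\;.
\end{align}
We regard $M\cap U$ as a multiset in $U$, and write $M/U$ for the image of
$M\setminus U$ in $V/U$.
\end{definition}

\begin{lemma}\label{lem:rounding}
Let $F$ be a real function of multisets in finite $\bbF_2$-vector spaces,
taking the value $f(j)$ on $j$ copies of the nonzero vector in a
one-dimensional space. Suppose that for all multisets $M$, subspaces $U$ and
vectors $a,b$,
\begin{align}
F(M)&\ge F(M\cap U)+F(M/U)\;,\label{eq:split}\\
2F(M\uplus\{a,b\})&\ge F(M\uplus\{a,a\})+F(M\uplus\{b,b\})\;.
\label{eq:exchange}
\end{align}
Then, every $k$-balanced multiset $M$ of size $n$ in a space of dimension
$K\ge1$ satisfies
\begin{align*}
F(M)\ge\ell(n,K):=\big((k+1)K-n\big)f(k)+(n-kK)f(k+1)\;.
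\end{align*}
\end{lemma}

\begin{proof}
We use induction on $K$. By~\eqref{eq:balanced}, $M$ spans the space $V$ and
does not contain zero. If $K=1$, then $n\in\{k,k+1\}$ and
$F(M)=f(n)=\ell(n,1)$.

Let $K\ge2$. We can assume that $M$ minimizes $F$ among the $k$-balanced
multisets of size $n$ in $V$, and that among the minimizers it has the largest
sum of squared multiplicities. Call a subspace $U\ne\{0\},V$ \emph{tight} if
one of the inequalities~\eqref{eq:balanced} is an equality for $U$.

Suppose that there is no tight subspace. Choose distinct $a,b\in M$. Let $M_a$
be obtained from $M$ by changing one copy of $b$ to $a$, and $M_b$ by changing
one copy of $a$ to $b$. The counts in~\eqref{eq:balanced} change by at most
one, and they do not change for $U=\{0\}$ or $U=V$. Hence $M_a$ and $M_b$ are
$k$-balanced, and by~\eqref{eq:exchange} both are minimizers. But the average
of their sums of squared multiplicities exceeds that of $M$ by two, a
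contradiction.

So let $U$ be tight. We check that $M\cap U$ and $M/U$ are $k$-balanced. Each
of them inherits one of the two conditions from $M$. The remaining conditions
say that, for $U_1\subseteq U\subseteq U_2$,
\begin{align*}
|M\cap U|-|M\cap U_1|\ge k\dim(U/U_1)\;,\qquad
|M\cap U_2|-|M\cap U|\le(k+1)\dim(U_2/U)\;.
\end{align*}
If $|M\cap U|=(k+1)\dim U$, then the first inequality in~\eqref{eq:balanced},
applied to $U_1$ and $U_2$, gives both of these with coefficient $k+1$. If
$|M\setminus U|=k\dim(V/U)$, then the second one gives both with coefficient
$k$. Either is sufficient. Since $\ell$ is linear in $(n,K)$, the conclusion
follows from~\eqref{eq:split} and the induction hypothesis.
\end{proof}

We apply the lemma to two functions. Let $M=\{v_1,\ldots,v_n\}$ be a multiset
in $V$. Let $\xi$ be a uniformly random linear functional on $V$, and let
$Y_M$ be the channel output on input $(\xi(v_1),\ldots,\xi(v_n))$. Define
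\begin{align*}
\Phi(M):=I(\xi;Y_M)\;,\qquad
\Psi(M):=H\Big(\sum_{i=1}^nZ_iv_i\;\Big|\;\Theta\Big)\;.
\end{align*}
The corresponding functions $f$ are $\phi$ and $\psi$.

\begin{claim}\label{cl:conditions}
Both $\Phi$ and $\Psi$ satisfy~\eqref{eq:split} and~\eqref{eq:exchange}.
\end{claim}

\begin{proof}
We begin with $\Phi$. Split $Y_M$ into $Y_{\rm in}$ and $Y_{\rm out}$,
according to whether $v_i\in U$, and let $\xi_U$ be the restriction of $\xi$
to $U$. Given $\xi_U$, the output $Y_{\rm in}$ is independent of
$(\xi,Y_{\rm out})$. Since $\xi_U$ is a function of $\xi$,
\begin{align*}
\Phi(M)=I(\xi;Y_{\rm in})+I(\xi;Y_{\rm out}\mid Y_{\rm in})
\ge\Phi(M\cap U)+I(\xi;Y_{\rm out}\mid\xi_U)\;.
\end{align*}
Given $\xi_U$, the functional $\xi$ is a fixed functional plus a uniform one
vanishing on $U$. By the symmetry of the channel, the last term equals
$\Phi(M/U)$. This proves~\eqref{eq:split}.

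Let $Y_a,Y_a'$ and $Y_b,Y_b'$ be additional observations of $\xi(a)$ and
$\xi(b)$. All observations are independent given $\xi$, so
\begin{align*}
\Phi(M\uplus\{a,b\})=\Phi(M)+I(\xi;Y_a|Y_M)+I(\xi;Y_b|Y_M)-I(Y_a;Y_b|Y_M)\;.
\end{align*}
Using the same identity for $\{a,a\}$ and $\{b,b\}$, we see
that~\eqref{eq:exchange} is equivalent to
\begin{align*}
2I(Y_a;Y_b|Y_M)\le I(Y_a;Y_a'|Y_M)+I(Y_b;Y_b'|Y_M)\;.
\end{align*}
This follows from two applications of Claim~\ref{cl:looks}, conditionally on
$Y_M$.

For $\Psi$, let $T:=\sum_iZ_iv_i$. Then
$\Psi(M)=H(T+U\mid\Theta)+H(T\mid T+U,\Theta)$, and the first term is
$\Psi(M/U)$. Conditioning further on all $Z_i$ with $v_i\notin U$ cannot
increase the second term, and turns it into $\Psi(M\cap U)$. This
proves~\eqref{eq:split}. For~\eqref{eq:exchange}, apply Claim~\ref{cl:noise}
conditionally on all the states and take expectations. The two additional
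states are iid, so both terms on the left have expectation
$\Psi(M\uplus\{a,b\})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
By Claim~\ref{cl:transitive}, the multiset $M$ of columns of a generator
matrix of $C$ is $\lfloor1/R\rfloor$-balanced. With $K=Rn$,
Lemma~\ref{lem:rounding} and Claim~\ref{cl:conditions} give
$I(X;Y)=\Phi(M)\ge\ell(n,K)=K\phi(n/K)$, which is~\eqref{eq:primal}.

The dual code is also transitive. The same argument applied to $\Psi$ and the
columns of a parity-check matrix gives
$H(Z+C\mid\Theta)\ge(n-K)\,\psi\big(n/(n-K)\big)$. By Fact~\ref{fac:basic},
this is~\eqref{eq:dual}.
\end{proof}

\begin{remark}
Transitivity was used only to obtain~\eqref{eq:balanced}, which also holds for
any union of $k$ bases. Thus, if $\xi\in\bbF_2^K$ is uniform and
$A_1,\ldots,A_k$ are invertible matrices, then transmitting
$A_1\xi,\ldots,A_k\xi$ over a BMS channel reveals at least as much information
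about $\xi$ as transmitting $\xi$ itself $k$ times.
\end{remark}

\section{Proof of Theorem~\ref{thm:exact}}

Entropy bounds were converted to list size bounds in~\cite{Haz22,KH24}. We
need the conversion in both directions. It follows from a standard
concentration argument.

\begin{lemma}\label{lem:list}
On any BMS channel, a linear code $C\subseteq\bbF_2^n$ can be decoded with
lists of size at most $2^{\sfH(C)+n^{3/4}}$ and error probability at most
$3/\sqrt n$. Any decoder with lists of size at most $2^{\sfH(C)-2n^{3/4}}$
succeeds with probability at most $3/\sqrt n+2^{-n^{3/4}}$.
\end{lemma}

\begin{proof}
Let $2^{-G}$ be the posterior probability of the transmitted codeword, so that
$\EE G=\sfH(C)$. Let $r_i:=\Theta_i/(1-\Theta_i)$ if $Z_i=0$, and
$r_i:=(1-\Theta_i)/\Theta_i$ if $Z_i=1$. The variables $r_i$ are independent,
and
\begin{align*}
G=\log\sum_{x\in C}\;\prod_{i\in\supp x}r_i\;.
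\end{align*}
Let $G_j$ be the same expression with the sum restricted to $x_j=0$. It does
not depend on $r_j$, and $2^{-(G-G_j)}$ is the posterior probability of the
true value of $X_j$. Hence $\EE(G-G_j)^2\le2\max_{0<p\le1}p\log^2p<3$. By the
Efron--Stein inequality, the variance of $G$ is at most $3n$. Therefore
$|G-\sfH(C)|\le n^{3/4}$, except with probability at most $3/\sqrt n$.

For the first statement, output all codewords with posterior probability at
least $2^{-\sfH(C)-n^{3/4}}$. For the second, the members of a list with
posterior probability at most $2^{-\sfH(C)+n^{3/4}}$ have total posterior
probability at most $2^{-n^{3/4}}$.
\end{proof}

It follows that
\begin{align}\label{eq:L}
L(R,W)=\sup\limsup_{n\to\infty}\frac{\sfH(C_n)}n\;,\qquad
\Delta(R,W)=\sup\limsup_{n\to\infty}\frac{\sfD(C_n)}n\;,
\end{align}
where the suprema are over families $\{C_n\}$ of transitive codes of rate $R$.

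\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The bounds in Theorem~\ref{thm:entropy} are continuous in $R$, so
by~\eqref{eq:L} they are upper bounds on $L(R,W)$. Elementary codes with a
growing number of blocks attain them. The formulas for the BSC are direct
evaluations of $1-\phi(k)$ and $\psi(k)$.
\end{proof}

\begin{remark}
Requiring the distance and the dual distance to tend to infinity does not
improve Theorem~\ref{thm:exact}. Let $E$ be the repetition or the single
parity-check code of length $k$. Take Reed--Muller codes
$P\subseteq P'\subseteq\bbF_2^m$ with rates tending to $0$ and $1$, such that
the distances of $P^\perp$ and $P'$ tend to infinity. The code
$E\otimes P'+\bbF_2^k\otimes P$ is transitive and lies between
$\bbF_2^k\otimes P$ and $\bbF_2^k\otimes P'$, so both of its distances tend to
infinity. It shares a subcode of codimension $o(n)$ with the elementary code
$E\otimes\bbF_2^m$. By Fact~\ref{fac:basic}, their conditional entropies
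differ by $o(n)$.
\end{remark}

\section{Words of small weight in transitive codes}

In this section we show that, after a small enlargement, a transitive code
contains an elementary (or zero) subcode that accounts for the leading term of
the logarithm of its weight enumerator.

Fix $0<R<1$ and let $s_0:=\max(d,d^\perp)$. Fix also $\delta>0$ such that
$(R,R+2\delta]$ contains no elementary rate. In particular, $R+2\delta<1$. We
regard the zero code as a direct sum of single parity-check codes on blocks of
size one.

\begin{claim}\label{cl:short}
Let $A$ be a transitive code of rate at most $R+2\delta$, and let $B$ be the
span of its words of weight at most $d$. If $d=2$, then $B$ is a direct sum of
single parity-check codes of a common length $s\le1/(1-R)$. If $d\ge3$, then
$B$ is zero or the elementary code of rate $1/d$. In both cases, $B$ has rate
at most $R_-$ and blocks of size at most $s_0$.
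\end{claim}

\begin{proof}
Let $d=2$. Since $A$ is transitive and has rate less than one, it has no words
of weight one. The words of weight two define an equivalence relation on the
coordinates, whose classes have a common size $s$. Then $B$ consists of the
words of even weight on every class. Its rate $1-1/s$ is at most $R+2\delta$,
and hence at most $R$.

Let $d\ge3$. Then $R+2\delta<1/(d-1)$, so by Claim~\ref{cl:transitive} any $j$
independent codewords cover more than $j(d-1)$ coordinates. In particular,
nonzero codewords have weight at least $d$, and two distinct codewords of
weight $d$ meet in at most one coordinate.

Suppose that two such words do meet. By transitivity, every coordinate lies in
at least two of them. Take a longest sequence $x_1,\ldots,x_j$ of distinct
codewords of weight $d$ in which consecutive words meet and all other pairs
are disjoint. Choose a coordinate of $x_j$ that lies in no earlier word, and a
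codeword $x\ne x_j$ of weight $d$ that contains it. By maximality, $x$ meets
some $x_i$ with $i<j$. Take the largest such $i$. Then $x$ meets the union of
$x_i,\ldots,x_j$ in exactly two coordinates. Each of the words
$x_i,\ldots,x_j,x$ has a coordinate outside of its predecessors, so these
$j-i+2$ words are independent. But they cover only
\begin{align*}
d+(j-i)(d-1)+(d-2)=(j-i+2)(d-1)
\end{align*}
coordinates, a contradiction. Thus the codewords of weight $d$ are disjoint.
By transitivity, either there are none or they partition the coordinates.
\end{proof}

The following lemma is a consequence of global
hypercontractivity~\cite{KLLM24}. For completeness, we include the part of
their argument that we need.

\begin{lemma}\label{lem:threshold}
Let $\cE$ be an increasing family of subsets of $[n]$ and $0<p_0\le1/2$.
Suppose that $\Pr_{S\sim p_0}[S\cup T\in\cE]\le1/2$ for every $T$ with
$|T|\le d$. Then, for $0<p\le p_0$,
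\begin{align*}
\mu(p):=\Pr_{S\sim p}[S\in\cE]\le c_d\,(p/p_0)^{d+1}\;,
\end{align*}
where $c_d$ depends only on $d$.
\end{lemma}

\begin{proof}
Assume that $\cE$ is nonempty and let $|T|\le d$. The union of
$m=\lfloor p_0/p\rfloor$ independent copies of $S\sim p$ is a random set of
density at most $p_0$. Hence $\Pr_{S\sim p}[S\cup T\notin\cE]^m\ge1/2$, and
\begin{align}\label{eq:global}
\Pr_{S\sim p}[S\cup T\in\cE]\le\frac{\ln2}m\le\alpha:=\frac{2p}{p_0}\;.
\end{align}

Let $\sigma^2:=p(1-p)$ and $\chi_i:=(1_{i\in S}-p)/\sigma$. Write the
indicator $f$ of $\cE$ as a multilinear polynomial in the $\chi_i$, and let
$g$ be its part of degree at most $d$. Denote by $\partial_T$ the derivative
in the variables indexed by $T$. Norms are taken with respect to $S\sim p$.
The function $\sigma^{-|T|}\partial_Tf$ is an alternating sum of $2^{|T|}$
restrictions of $f$, each bounded by the indicator of $S\cup T\in\cE$.
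By~\eqref{eq:global},
\begin{align*}
\sigma^{-2|T|}\|\partial_Tg\|_2^2\le\sigma^{-2|T|}\|\partial_Tf\|_2^2
\le4^d\alpha\;.
\end{align*}

Let $\omega_i$ be independent uniform signs. Since $|\EE\chi_i^3|\le1/\sigma$
and $\EE\chi_i^4\le1/\sigma^2$, for all real $a,b$ we have
\begin{align*}
\EE(a+b\chi_i)^4\le a^4+8a^2b^2+3\sigma^{-2}b^4
\le\EE(a+2b\omega_i)^4+3\sigma^{-2}b^4\;.
\end{align*}
Apply this to each variable in turn. Then use Bonami's lemma~\cite{OD14},
which states that $\EE q(\omega)^4\le9^d(\EE q(\omega)^2)^2$ for polynomials
$q$ of degree at most $d$. We get
\begin{align*}
\|g\|_4^4\le\sum_{|T|\le d}(3\sigma^{-2})^{|T|}
\EE\big[(\partial_Tg)(2\omega)^4\big]
\le432^d\sum_{|T|\le d}\sigma^{-2|T|}\|\partial_Tg\|_2^4
\le3456^d\alpha\,\|g\|_2^2\;,
\end{align*}
where the last step also uses $\sum_T\|\partial_Tg\|_2^2\le2^d\|g\|_2^2$. By
Hölder's inequality, $\|g\|_2^2=\EE fg\le\mu(p)^{3/4}\|g\|_4$. Together, these
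give $\|g\|_2^2\le16^d\alpha^{1/3}\mu(p)$.

Finally, by the Margulis--Russo formula~\cite{OD14},
\begin{align*}
p\,\mu'(p)\ge\sigma^2\mu'(p)=\sum_T|T|\widehat f(T)^2
\ge(d+1)\Big(1-16^d(2p/p_0)^{1/3}\Big)\mu(p)\;.
\end{align*}
Divide by $p\,\mu(p)$ and integrate from $p$ to $p_0$. The result is
$\ln(\mu(p_0)/\mu(p))\ge(d+1)\big(\ln(p_0/p)-4\cdot16^d\big)$, which proves
the lemma.
\end{proof}

For $B$ as in Claim~\ref{cl:short} and one of its blocks $J$, let $x_J$ and
$B_J$ denote restrictions to $J$. Let $\|x_J\|$ be the Hamming distance from
$x_J$ to $B_J$. Then $\|x\|:=\sum_J\|x_J\|$ is the distance from $x$ to $B$,
and it depends only on the coset $x+B$.

\begin{proposition}\label{prop:structure}
There is $c=c(R,\delta)$ with the following property. Every transitive code
$C\subseteq\bbF_2^n$ of rate at most $R+\delta$ is contained in a transitive
code $A$ with $\dim A\le\dim C+\delta n$ such that, for all $\theta\ge0$,
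\begin{align}\label{eq:structure}
\log\sum_{x\in A/B}\theta^{\|x\|}\le c\,n\,\theta^{d+1}\;.
\end{align}
Here $B$ is the span of the words of weight at most $d$ in $A$.
\end{proposition}

\begin{proof}
Let $\kappa:=2^{-d-2}$ and $p_0:=\kappa\delta/s_0$. Say that a word $v$ is
\emph{near} a code $A$ if $|v|\le d$ and
$\Pr_{S\sim p_0}[v\in A+\bbF_2^S]\ge\kappa$. Let $A^+$ be the span of $A$ and
all words near $A$. If $m$ near words are independent modulo $A$, then at most
$|S|$ of them lie in $A+\bbF_2^S$. Taking expectations, $\kappa m\le p_0n$.
Therefore $\dim A^+\le\dim A+\delta n/s_0$. Moreover, $A^+$ has all the
symmetries of $A$.

Let $A_0:=C$ and $A_{j+1}:=A_j^+$. The codes $A_0,\ldots,A_{s_0}$ are
transitive and have dimension at most $\dim C+\delta n$. Let $B_j$ be the span
of the words of weight at most $d$ in $A_j$. These spans are nested, and by
Claim~\ref{cl:short} their dimensions take at most $s_0$ values. So
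$B_j=B_{j+1}$ for some $j<s_0$. We take $A:=A_j$ and $B:=B_j$. Then every word
near $A$ belongs to $B$.

Let $s\le s_0$ be the block size of $B$. For a block $J$, consider the
increasing family
\begin{align*}
\cE_J:=\{S:\text{ some }x\in A\cap\bbF_2^S\text{ has }x_J\notin B_J\}\;.
\end{align*}
Let $|T|\le d$. Suppose that $S\cap J=\emptyset$ and that $x$ witnesses
$S\cup T\in\cE_J$. Let $v$ agree with $x$ on $T$ and vanish elsewhere. Then
$v\in A+\bbF_2^S$. Also $v_J=x_J$, so $v\notin B$ and $v$ is not near $A$.
There are at most $2^d$ words supported in $T$, and hence
\begin{align*}
\Pr_{S\sim p_0}[S\cup T\in\cE_J]\le sp_0+2^d\kappa\le1/2\;.
\end{align*}
Thus Lemma~\ref{lem:threshold} applies to $\cE_J$.

To pass to the weight enumerator, we use the random-cluster coupling
(see~\cite{GJ09} for the case of graphs). Let $0<\theta\le p_0/2$. Draw
$x\in A$ with probability proportional to $\theta^{|x|}$, and let $S$ be the
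union of $\supp x$ with an independent random set of density $\theta$. The
probability of a given $S$ is proportional to
$\theta^{|S|}(1-\theta)^{n-|S|}\,|A\cap\bbF_2^S|$. Adding an element to $S$ at
most doubles the last factor. So each coordinate belongs to $S$ with
conditional probability at most $2\theta$, given all the others, and $S$ is
stochastically dominated by a random set of density $2\theta$. It follows that
\begin{align}\label{eq:block}
\Pr[x_J\notin B_J]\le\Pr[S\in\cE_J]\le c_d(2\theta/p_0)^{d+1}\;.
\end{align}

Now let
\begin{align*}
\Gamma(\theta):=\ln\frac{\sum_{x\in A}\theta^{|x|}}{\sum_{u\in B}\theta^{|u|}}
=\ln\sum_{x\in A/B}\prod_J
\frac{\sum_{u\in B_J}\theta^{|x_J+u|}}{\sum_{u\in B_J}\theta^{|u|}}\;.
\end{align*}
We have $\Gamma(0)=0$ and $\theta\Gamma'(\theta)=\EE|x|-\EE|u|$, where
$u\in B$ is drawn with probability proportional to $\theta^{|u|}$. Given
$x_J\in B_J$, the word $x_J$ is distributed as $u_J$, because $A$ contains all
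words of $B$ supported in $J$. So
$\EE|x_J|\le\EE|u_J|+s\Pr[x_J\notin B_J]$. Summing over the $n/s$ blocks,
using~\eqref{eq:block} and integrating, we obtain
$\Gamma(\theta)\le c_d\,n\,(2\theta/p_0)^{d+1}$.

Each factor in the product defining $\Gamma$ is at least
$(2^{-s}\theta)^{\|x_J\|}$. This proves~\eqref{eq:structure} for
$\theta\le2^{-s_0-1}p_0$. For larger $\theta$, the left-hand side
of~\eqref{eq:structure} is at most $n+n\log\max(1,\theta)$, so it is enough to
increase $c$.
\end{proof}

\section{Proof of Theorem~\ref{thm:all-rates}}

The lower bounds come from tensor products.

\begin{claim}\label{cl:monotone}
Let $Q$ be an elementary rate and $0<R<1$. If $Q\le R$, then
$L(Q,W)\le L(R,W)$. If $Q\ge R$, then $\Delta(Q,W)\le\Delta(R,W)$.
\end{claim}

\begin{proof}
Let $E\subseteq\bbF_2^k$ be the elementary code of rate $Q$ with a single
block. For every $r\in[0,1]$ there is a family of transitive codes
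$P\subseteq\bbF_2^m$ of rate $r$, for example Reed--Muller codes. The
transitive codes $E\otimes\bbF_2^m+\bbF_2^k\otimes P$ have limiting rate
$Q+(1-Q)r$ and contain the elementary code $E\otimes\bbF_2^m$. The transitive
codes $E\otimes P$ have limiting rate $Qr$ and are contained in it. Choose $r$
to obtain rate $R$, and use Fact~\ref{fac:basic}, Theorem~\ref{thm:exact}
and~\eqref{eq:L}.
\end{proof}

For the upper bounds, we control the effect of the quotient $A/B$ by the sum
in~\eqref{eq:structure}.

\begin{claim}\label{cl:quotient}
Let $B\subseteq A$ be linear codes, where $B$ is a direct sum of codes on
blocks of size $s$. Then,
\begin{align*}
\sfH(A)-\sfH(B)\le\log\sum_{x\in A/B}(2^s\beta)^{\|x\|}\;,\qquad
\sfD(A^\perp)-\sfD(B^\perp)\le\log\sum_{x\in A/B}(16^s\lambda)^{\|x\|}\;.
\end{align*}
\end{claim}

\begin{proof}
Let $X$ be uniform over $A$, so that $\sfH(A)-\sfH(B)=H(X+B\mid Y)$. Let $P_x$
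be the density of $Y$ given $X\in x+B$, with respect to a common dominating
measure. Bound the conditional entropy by the cross-entropy with the
distribution on $A/B$ proportional to $\sqrt{P_x(Y)}$. By Jensen's inequality
and the symmetry of the channel,
\begin{align*}
H(X+B\mid Y)\le\EE\log\sum_{x\in A/B}\sqrt{\frac{P_x(Y)}{P_X(Y)}}
\le\log\sum_{x\in A/B}\int\sqrt{P_0P_x}\;.
\end{align*}
The integral is a product over the blocks. The factor for $J$ equals one if
$x_J\in B_J$. Otherwise, by subadditivity of the square root, it is at most
$\sum_{u\in B_J}\beta^{|x_J+u|}\le(2^s\beta)^{\|x_J\|}$. This proves the first
inequality.

For the second one, Fact~\ref{fac:basic} gives
\begin{align*}
\sfD(A^\perp)-\sfD(B^\perp)=\dim(A/B)-H(Z+A^\perp\mid Z+B^\perp,\Theta)\;.
\end{align*}
Under this conditioning, $Z+A^\perp$ ranges over a translate of the group
$B^\perp/A^\perp$, whose characters are indexed by $A/B$. Shannon entropy is
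at least the Rényi entropy of order two. Hence, by Parseval's identity,
Jensen's inequality and independence of the blocks,
\begin{align*}
\sfD(A^\perp)-\sfD(B^\perp)\le\log\sum_{x\in A/B}\prod_Jq(x_J)\;,\qquad
q(x_J):=\EE\Big[\EE\big[(-1)^{x_J\cdot Z_J}\,\big|\,
Z_J+B_J^\perp,\Theta_J\big]^2\Big]\;.
\end{align*}
If $x_J\in B_J$, then $q(x_J)=1$. So it suffices to show
$q(x_J)\le16^s\lambda^{\|x_J\|}$.

Fix $\Theta_J$, and let $\rho_i:=1-2\Theta_i$ and
$I:=\{i\in J:\rho_i\le1/2\}$. Conditioning also on $Z_{J\setminus I}$ cannot
decrease the second moment of the conditional expectation. The density $f$ of
$Z_I$ with respect to the uniform distribution satisfies $f\ge2^{-s}$ and
$\widehat f(v)=\prod_{i\in\supp v}\rho_i$. Let
$\chi(z):=(-1)^{x_I\cdot z}$, and let $\Pi$ be the conditional expectation,
under the uniform distribution, given the parities $u_I\cdot z$ for
$u\in B_J$. For uniform $z$, the second moment is now
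\begin{align*}
\EE_z\frac{(\Pi(f\chi))^2}{\Pi f}
\le2^s\sum_{u\in B_J}\;\prod_{i\in I\cap\supp(x_J+u)}\rho_i^2
\le8^s\sum_{u\in B_J}\;\prod_{i\in\supp(x_J+u)}\rho_i^2\;.
\end{align*}
Averaging over $\Theta_J$ gives
$q(x_J)\le8^s\sum_{u\in B_J}\lambda^{|x_J+u|}\le16^s\lambda^{\|x_J\|}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all-rates}]
The lower bounds are contained in Claim~\ref{cl:monotone}. Choose $\delta$
small enough for Proposition~\ref{prop:structure} to apply at both rates $R$
and $1-R$. Let $C$ be a transitive code with rate within $\delta$ of $R$.
Apply the proposition to $C$, obtaining $A$ and $B$, and to $C^\perp$,
obtaining $A_*$ and $B_*$. Denote the rates of $B$ and $B_*^\perp$ by $Q$ and
$Q_*$. By Claim~\ref{cl:short}, $Q\le R_-$ and $Q_*\ge R_+$. Put $L(0,W):=0$
and $\Delta(1,W):=0$, so that $\sfH(B)=nL(Q,W)$ and
$\sfD(B_*^\perp)=n\Delta(Q_*,W)$ in all cases.

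Since $A_*^\perp\subseteq C\subseteq A$, Fact~\ref{fac:basic},
Claim~\ref{cl:quotient} and~\eqref{eq:structure} give
\begin{align}\label{eq:final}
\frac{\sfH(C)}n\le L(Q,W)+c\,\beta^{d+1}\;,\qquad
\frac{\sfD(C)}n\le\Delta(Q_*,W)+c\,\lambda^{d^\perp+1}\;,
\end{align}
where $c$ depends only on $R$ and $\delta$. By Claim~\ref{cl:monotone},
$L(Q,W)\le L(R_-,W)$ and $\Delta(Q_*,W)\le\Delta(R_+,W)$. The theorem now
follows from~\eqref{eq:L}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bsc}]
Let $\eps\to0$. Theorem~\ref{thm:exact} gives $L(1-1/k,\eps)\sim\eps\log k$,
and shows that $L(1/k,\eps)$ is asymptotic to the term with
$j=\lceil k/2\rceil$. We have $R_-=1-1/\lfloor1/(1-R)\rfloor$ and $d=2$ for
$R\ge1/2$, and $R_-=1/d$ otherwise. In every case,
$\beta^{d+1}=O(\eps^{(d+1)/2})=o(L(R_-,\eps))$.

Let $\eps\to1/2$, so that $\lambda=(1-2\eps)^2\to0$. For a fixed code $E$, the
coset $Z+E$ tends to the uniform distribution, and its squared Fourier
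coefficients are $\lambda^{|u|}$ for $u\in E^\perp$. Expanding the entropy to
second order, $\sfD(E)\sim\frac1{2\ln2}\sum_{0\ne u\in E^\perp}\lambda^{|u|}$.
Hence,
\begin{align*}
\Delta(1/k,\eps)\sim\frac{(k-1)\lambda^2}{4\ln2}\;,\qquad
\Delta(1-1/k,\eps)\sim\frac{\lambda^k}{2k\ln2}\;.
\end{align*}
We have $R_+=1/\lfloor1/R\rfloor$ and $d^\perp=2$ for $R\le1/2$, and
$R_+=1-1/d^\perp$ otherwise. So
$\lambda^{d^\perp+1}=o(\Delta(R_+,\eps))$. Both statements now follow from
Theorem~\ref{thm:all-rates}.
\end{proof}

\section{Proof of Theorem~\ref{thm:no-worst}}

Since $R$ is not elementary, there is an integer $k\ge2$ with
$1/(k+1)<\min(R,1-R)<1/k$. Suppose that a family as in the statement exists.
For its members $C$, construct $B$ and $B_*$ as in the proof of
Theorem~\ref{thm:all-rates}, taking $\delta<1/(4k+4)$. These codes do not
depend on the channel. Their rates take finitely many values, so after passing
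to a subsequence we can assume that $Q$ and $Q_*$ are constant.
By~\eqref{eq:final} and Claim~\ref{cl:monotone}, for all $0<\eps<1/2$,
\begin{align*}
L(R_-,\eps)\le L(Q,\eps)+c\,\beta^{d+1}\;,\qquad
\Delta(R_+,\eps)\le\Delta(Q_*,\eps)+c\,\lambda^{d^\perp+1}\;.
\end{align*}
Let $\eps\to0$ in the first inequality and $\eps\to1/2$ in the second. The
expansions in the proof of Corollary~\ref{cor:bsc} force $Q=R_-$ and
$Q_*=R_+$. Thus one of the codes $B,B_*$ is a direct sum of repetition codes
of length $k+1$, and the other is a direct sum of single parity-check codes of
length $k$.

Consider the inner product as a bilinear form on $B\times B_*$. It vanishes on
$(B\cap C)\times(B_*\cap C^\perp)$. Both of these subspaces have codimension
at most $\delta n$, so the rank of the form is at most $2\delta n$.

On the other hand, a word of the repetition sum that is orthogonal to the
parity-check sum is constant on the blocks of both partitions. It is therefore
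constant on the blocks of their finest common coarsening, whose sizes are
multiples of $k(k+1)$. So the rank of the form is at least
\begin{align*}
\frac n{k+1}-\frac n{k(k+1)}\ge\frac n{2k+2}>2\delta n\;,
\end{align*}
a contradiction.\qed

\end{document}
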